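\documentclass[10pt,a4paper]{article}
\usepackage[top=1.0in,bottom=1.1in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathcal T}
\newcommand{\sy}[1]{\mathrm{#1}}

\title{The Complexity of Direct Orientation:\\
$\omega$-Termination Is $\Sigma^1_1$-Complete for String Rewriting Systems and for One-Rule Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No pair of strictly increasing functions on $\N$ orients the terminating rule
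\[
  f(g(x))\to g(f(f(x))).
\]
A system that does have a strictly monotone interpretation on $\N$ is called $\omega$-terminating. This property was known to be undecidable. We prove that it is $\Sigma^1_1$-complete, although termination itself is only $\Pi^0_2$. Hardness holds for finite string rewriting systems and for single term rewrite rules, even when the input is known to have a strictly monotone interpretation on some ordinal. Hence no arithmetical criterion characterizes $\omega$-termination, and some finite string system has strictly monotone interpretations on $\N$ but none bounded by a hyperarithmetical function. We then classify every infinite bound $\alpha$ on the carrier. Existence of a strictly monotone interpretation on an ordinal at most $\alpha$ is $\Sigma^1_1$-complete below a threshold and $\Pi^0_1$-complete from the threshold on. The threshold is $\omega^{\omega^\omega}$ for finite string systems, and it is the small Veblen ordinal for finite term systems and for single term rules. The term case uses a representation theorem: with auxiliary symbols, one rule expresses any recursively enumerable set of disjunctions of strict ground inequalities over a finite signature, on every countable carrier $\omega^\gamma$ with $\gamma\ge1$.
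\end{abstract}

\section{Introduction}
\label{sec:intro}

Take the two rules
\[
  \sy{recur}(b,s,\sy{succ}(n))\to\sy{wrap}(s,\sy{recur}(b,s,n))
  \qquad\text{and}\qquad
  f(g(x))\to g(f(f(x))).
\]
A direct termination proof assigns to each symbol a function on $\N$ that is strictly increasing in each argument, so that the left side always exceeds the right side~\cite{MannaNess70}. We call such an assignment an orienting measure on $\N$. Rahnama~\cite{Rahnama} proves that additive, affine, and several other families of measures fail on the first rule. It is nevertheless oriented by $\sy{succ}(n)=n+1$, $\sy{wrap}(s,y)=s+y+1$, and $\sy{recur}(b,s,n)=(n+1)(s+b+2)$. For the second rule every choice of functions fails, because the rule forces $g(x)>f^n(x)$ for all $n$~\cite{Zantema94}.

Rahnama's Orientation Boundary describes exactly which members of a grammar of measures orient the first rule, and his barrier theorems explain failure by comparing two growth rates. This suggests a general question. If the rules are arbitrary and the functions have no prescribed shape, is there a criterion for orientability, or a complete supply of barriers? The main theorem says that no arithmetical criterion and no arithmetical supply of barriers can be complete.

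\begin{quote}
\emph{Existence of an orienting measure on $\N$ is $\Sigma^1_1$-complete, both for finite string rewriting systems and for single term rewrite rules} (Theorem~\ref{thm:main}).
\end{quote}

Thus the quantifier over functions in the definition cannot be removed. For strings, the problem asks only whether finitely many strict inequalities between compositions of increasing functions on $\N$ have a solution. No variable is duplicated.

The proof encodes tilings. Strict inequalities cannot make two functions commute, so they do not define a grid directly. We make two functions commute up to one step of a third function $c$, and we make one of them contract the error, which then never accumulates. Further rules place compatible tiles on this approximate grid. A last rule makes an auxiliary sequence advance at most half as fast as the first row, except where a designated tile occurs. The sequence must stay ahead of the row. On $\N$ its lead is finite, so the designated tile occurs infinitely often.

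\paragraph{Relation to prior work.}
A system is \emph{$\omega$-terminating} if it has an orienting measure on $\N$, and \emph{totally terminating} if it has one on some ordinal~\cite{Zantema94,FZ96}. Zantema proved total termination undecidable~\cite{Zantema95}. Geser proved $\omega$-termination undecidable for totally terminating term systems~\cite{Geser97}, and Geser, Middeldorp, Ohlebusch, and Zantema extended these results to single term rules~\cite{GMOZ02}. Mitterwallner, Middeldorp, and Thiemann proved undecidability for linear interpretations~\cite{MMT24}. These reductions start from problems at the first level of the arithmetical hierarchy. Termination itself is $\Pi^0_2$-complete~\cite{EGZ09}. To our knowledge, $\omega$-termination was not known to lie outside the arithmetical hierarchy.

\paragraph{Contributions.}
There are three groups of results.
\begin{enumerate}
\item \textbf{Natural-valued measures.} $\omega$-termination is $\Sigma^1_1$-complete for finite string systems and for single term rules, and the hard instances are totally terminating (Theorem~\ref{thm:main}). Both classes contain $\omega$-terminating systems whose orienting measures on $\N$ have no hyperarithmetical bound (Corollary~\ref{cor:growth}).
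\item \textbf{Representation.} Every recursively enumerable set of ground clauses over a finite signature is expressed by a finite non-duplicating system, and by one rule, with auxiliary symbols. The construction preserves every countable carrier $\omega^\gamma$, $\gamma\ge1$ (Theorem~\ref{thm:rep}). This characterizes the sets of total reduction orders that one rule can impose (Corollary~\ref{cor:boundaries}).
\item \textbf{Every infinite ordinal bound.} Theorem~\ref{thm:dichotomy} gives the classification in Table~\ref{tab:scope}.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Existence of an orienting measure on an ordinal at most $\alpha$, for fixed infinite $\alpha$.}
\label{tab:scope}
\begin{tabularx}{\textwidth}{@{}YYY@{}}
\toprule
Input & $\Sigma^1_1$-complete & $\Pi^0_1$-complete\\
\midrule
Finite string systems & $\omega\le\alpha<\omega^{\omega^\omega}$ & $\alpha\ge\omega^{\omega^\omega}$\\
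Finite term systems; single term rules & $\omega\le\alpha<\Lambda$, the small Veblen ordinal & $\alpha\ge\Lambda$ (hardness also from~\cite{Zantema95,GMOZ02})\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:background} states the published results that we use. Section~\ref{sec:prelim} defines measures and shows how to build them from weakly increasing functions. Section~\ref{sec:tiling} proves the main theorem. Section~\ref{sec:rep} proves the representation theorem, and Section~\ref{sec:transport} treats ordinal carriers. The proofs have not been machine-checked.

\section{Background}
\label{sec:background}

Rewriting terminology follows~\cite{BaaderNipkow98}. Signatures and rewrite systems are finite. In a \emph{string system} all symbols are unary, and the word $f_1\cdots f_k$ stands for $f_1(\cdots f_k(x)\cdots)$. Completeness refers to computable many-one reductions, and r.e.\ means recursively enumerable. The natural sum $\oplus$ of ordinals is associative, commutative, and strictly increasing in both arguments, and every $\omega^\gamma$ is closed under it. The small Veblen ordinal is written $\Lambda$.

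A \emph{tile system} $\T$ consists of tiles $1,\dots,K$ and two binary relations $E_a,E_b$ on them. For a \emph{cell} $w=(i,j)\in\N^2$ put $aw=(i+1,j)$ and $bw=(i,j+1)$. A \emph{tiling} is a map $\tau$ from cells to tiles with $(\tau(w),\tau(dw))\in E_d$ for all $w$ and $d\in\{a,b\}$. It is \emph{recurrent} if $\tau(i,0)=1$ for infinitely many $i$.

\begin{enumerate}
\item[(B1)] Existence of a tiling is $\Pi^0_1$-complete~\cite{Berger66}. Existence of a recurrent tiling is $\Sigma^1_1$-complete~\cite{Harel85}.
\item[(B2)] No $\Sigma^1_1$-complete set is $\Pi^1_1$. If $P(n,X)$ is arithmetical, then the set of $n$ for which some hyperarithmetical $X$ satisfies $P(n,X)$ is $\Pi^1_1$ (Kleene; see~\cite{Sacks90}).
\item[(B3)] Homeomorphic embedding is a well-quasi-order on the ground terms of a finite signature~\cite{Kruskal60}. Every well-order extending it has type below $\Lambda$~\cite{Schmidt79,RW93}. With one constant and otherwise unary symbols, the type is below $\omega^{\omega^\omega}$~\cite{JP77}.
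\item[(B4)] For every $\gamma<\Lambda$, some finite signature has a lexicographic path order that well-orders its ground terms in a type greater than $\gamma$~\cite{DO88,Lepper01}. This order is decidable, and every term exceeds its proper subterms.
\item[(B5)] From indices of finitely many r.e.\ relations on $\N$ one can compute a finite set of definite Horn clauses over zero and successor, with auxiliary relation symbols, whose least model interprets designated symbols by exactly these relations~\cite{SS82}.
\end{enumerate}
The main theorem uses only (B1).

\section{Preliminaries: measures, levels, and single rules}
\label{sec:prelim}

\subsection{Measures}

\begin{definition}[Measures and weak measures]
A \emph{measure} on an ordinal $\alpha>0$ interprets each $k$-ary symbol by a function $\alpha^k\to\alpha$ that is strictly increasing in each argument. A \emph{weak measure} uses weakly increasing functions with $f(x_1,\dots,x_k)\ge x_i$ for all $i$. The value of a term $t$ under an assignment is written $[t]$. A rule $l\to r$ is \emph{oriented} if $[l]>[r]$ under every assignment.
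\end{definition}

We identify a well-order with its order type. A strictly increasing map on an ordinal never decreases its argument, so every measure is a weak measure. For a binary symbol in a measure, the map $y\mapsto f(x,y)$ is strictly increasing and starts at or above $x$. Hence $f(x,y)\ge x+y$, and the carrier is closed under addition.

Let $\sy{Th}(R)$ be the finite universal theory of a linear order whose operations are strictly increasing, satisfy $f(\vec x)\ge x_i$, and orient $R$. The next statement follows by the standard argument for simplification orders~\cite{Dershowitz82,FZ96}.

\begin{proposition}[Unrestricted carriers]\label{prop:total}
A finite system $R$ is totally terminating if and only if $\sy{Th}(R)$ is consistent. In that case it has an orienting measure on an ordinal below $\Lambda$, and below $\omega^{\omega^\omega}$ if $R$ is a string system.
\end{proposition}
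\begin{proof}
An orienting measure is a model of $\sy{Th}(R)$. Conversely, take a model and name one element by a new constant. The values of ground terms form a submodel. If $s$ embeds in $t$ then $[s]\le[t]$, so this submodel is well-ordered by (B3). Order the ground terms by value, then by size, then by a fixed enumeration. This well-order extends embedding, and its type is at least that of the submodel. The bounds follow from (B3).
\end{proof}

\subsection{Two lifts}

The two constructions below make weakly increasing functions strict. They are variants of the multiset and lexicographic-product constructions in~\cite{FZ96,Zantema01,EFR26}. Write $\deg x$ for the leading exponent in the Cantor normal form of $x$, with $\deg0=0$.

\begin{lemma}[Exponential lift]\label{lem:exp}
For every weak measure $W$ on $\gamma$ there is a measure on $\omega^\gamma$ whose operations take nonzero values and satisfy $\deg f(x_1,\dots,x_k)=f_W(\deg x_1,\dots,\deg x_k)$. It orients every rule that $W$ orients.
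\end{lemma}
\begin{proof}
Put $f(\vec x)=\omega^{f_W(\deg x_1,\dots,\deg x_k)}\oplus x_1\oplus\dots\oplus x_k$. The first summand is weakly increasing and has maximal degree, and the other summands make $f$ strict. Finally, $\deg x>\deg y$ implies $x>y$.
\end{proof}

\begin{definition}[Scales and levels]
Let $\alpha=\omega^\gamma$ be countable with $\gamma\ge1$. A \emph{scale} of width $N$ is a cofinal sequence $0=\lambda_0<\lambda_1<\cdots$ in $\alpha$ such that $\lambda_{n+1}$ exceeds the natural sum of $N+1$ copies of $\lambda_n$. The \emph{level} $\ell(x)$ is the $n$ with $\lambda_n\le x<\lambda_{n+1}$. A rule $l\to r$ \emph{holds by levels} if $\ell([l])>\ell([r])$ under every assignment. A function $F:\alpha^k\to\N$ is \emph{admissible} if it is weakly increasing and $F(\vec x)>\ell(x_i)$ for all $i$.
\end{definition}

Scales of every width exist, and each $\lambda_{n+1}$ can be chosen above any given element of $\alpha$. We always take the width to be at least the largest arity in the system being interpreted. Our systems never depend on the choice of scale.

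\begin{lemma}[Level lift]\label{lem:level}
For admissible $F$, the function
\[
  f(\vec x)=\lambda_{F(\vec x)}\oplus x_1\oplus\dots\oplus x_k
\]
is strictly increasing in each argument and satisfies $\ell(f(\vec x))=F(\vec x)$.
\end{lemma}
\begin{proof}
The first summand is weakly increasing, so $f$ is strictly increasing. Each $x_i$ is below $\lambda_{F(\vec x)}$. The scale condition therefore gives $\lambda_{F(\vec x)}\le f(\vec x)<\lambda_{F(\vec x)+1}$.
\end{proof}

We call $f$ the \emph{lift} of $F$.

\subsection{One rule}

For $R=\{l_1\to r_1,\dots,l_k\to r_k\}$ with $k\ge1$, take new $k$-ary symbols $\sy{tup}$ and $\sy{wrap}$. Let $\langle R\rangle$ be the rule
\[
  \sy{tup}(l_1,\dots,l_k)\to
  \sy{wrap}\bigl(\sy{tup}(r_1,l_2,\dots,l_k),\ \dots,\ \sy{tup}(l_1,\dots,l_{k-1},r_k)\bigr).
\]
Collecting alternatives under one symbol is a device from the one-rule undecidability proofs~\cite{Dauchet92,GMOZ02}.

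\begin{lemma}[Packing into one rule]\label{lem:one}
\leavevmode
\begin{enumerate}
\item A measure that orients $\langle R\rangle$ orients $R$.
\item A measure in which $R$ holds by levels expands to a measure on the same carrier that orients $\langle R\rangle$.
\item A weak measure on $\omega^2$ that orients $R$ expands to a weak measure on $\omega^2$ that orients $\langle R\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the left side exceeds the $i$th argument of $\sy{wrap}$, and by monotonicity this excludes $[l_i]\le[r_i]$. For (ii), interpret $\sy{tup}$ by the lift of $1+2\sum_i\ell(x_i)$ and $\sy{wrap}$ by the lift of $1+\max_i\ell(x_i)$. If the left side has level $n$, then every argument of $\sy{wrap}$ has level at most $n-2$, and the right side has level at most $n-1$. For (iii), interpret $\sy{tup}$ by the natural sum and $\sy{wrap}$ by the maximum.
\end{proof}

\section{The tiling criterion}
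\label{sec:tiling}

\subsection{The string system of a tile system}

Fix a tile system $\T$. The letters are $a,b,c,e,g$, together with $p_t$ and $h_{t,d}$ for every tile $t$ and direction $d\in\{a,b\}$. The letter $c$ is the unit of distance. The letters $a$ and $b$ move in the grid, and $e$ moves along its first row. The letter $p_t$ makes a long jump where tile $t$ is placed. Put
\[
  U_t=c^{8t-3},\qquad V_t=p_t\,c^{8t-5}.
\]
For words $u,v$, the notation $u\approx v$ abbreviates the two rules $cu\to v$ and $cv\to u$.

\begin{definition}[The system $S(\T)$]
With $z\in\{a,b,e\}$, $d\in\{a,b\}$, and $t,t'$ ranging over tiles, the rules are
\begin{align}
  &cc\to c,\qquad e\to cc, \tag{T1}\\
  &ab\approx ba,\qquad ae\approx ee,\qquad cbz\to bccz, \tag{T2}\\
  &p_K\cdots p_1\,z\to c^{8K}z, \tag{T3}\\
  &h_{t,d}\,U_t\,z\approx dz, \tag{T4}\\
  &U_{t'}\,h_{t,d}\,U_t\,z\to V_{t'}\,h_{t,d}\,V_t\,z
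     \qquad\text{whenever }(t,t')\notin E_d, \tag{T5}\\
  &c\,g\,p_1\,e\to g\,c^8\,ee. \tag{T6}
\end{align}
\end{definition}

\subsection{From measures to tilings}

\begin{proposition}[Extraction]\label{prop:extract}
If a measure on any ordinal orients $S(\T)$, then $\T$ has a tiling. If in addition some orbit $\{c^m(o):m\in\N\}$ is cofinal in the carrier, then $\T$ has a recurrent tiling.
\end{proposition}
\begin{proof}
By (T1), $c(x)>x$ for all $x$. Write $x\sim_k y$ if $x\le c^k(y)$ and $y\le c^k(x)$. Then $x\sim_k y$ and $y\sim_m y'$ imply $x\sim_{k+m}y'$. The rules $u\approx v$ give $u(x)\sim_1v(x)$ for all $x$.

\emph{The grid.} Call a point a \emph{center} if it lies in the image of $a$, $b$, or $e$. For centers $x$ and $y$,
\begin{equation}\label{eq:contract}
  x\sim_2y\quad\Longrightarrow\quad b(x)\sim_1b(y).
\end{equation}
Indeed, suppose $x\le y\le c^2(x)$. The last rule of (T2) gives $b(x)\le b(y)\le bc^2(x)<cb(x)$.

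Choose a point $o$, with a cofinal orbit if there is one, and define the centers
\[
  x_{i,j}=b^je^{i+1}(o).
\]
We claim that
\begin{equation}\label{eq:grid}
  d(x_w)\sim_2x_{dw}\qquad\text{for every cell $w$ and }d\in\{a,b\}.
\end{equation}
For $d=b$ the two points are equal. For $d=a$ use induction on $j$. The case $j=0$ follows from $ae\approx ee$. If $a(x_{i,j})\sim_2x_{i+1,j}$, then $ab\approx ba$ and~\eqref{eq:contract} give
\[
  a(x_{i,j+1})=ab(x_{i,j})\sim_1ba(x_{i,j})\sim_1b(x_{i+1,j})=x_{i+1,j+1}.
\]

\emph{The tiles.} Call $t$ \emph{active} at $x$ if $p_tc^{8t-8}(x)>c^{8t}(x)$. If no tile is active at $x$, then induction on $t$ gives $p_t\cdots p_1(x)\le c^{8t}(x)$. By (T3), some tile is therefore active at every center. Let $\tau(w)$ be the least tile active at $x_w$.

If $t$ is active at $x$ and $y\sim_3x$, then
\begin{equation}\label{eq:robust}
  V_t(y)=p_tc^{8t-8}(c^3(y))\ \ge\ p_tc^{8t-8}(x)\ >\ c^{8t-3}(c^3(x))\ \ge\ U_t(y).
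\end{equation}
Let $t=\tau(w)$, $t'=\tau(dw)$, and $y=h_{t,d}U_t(x_w)$. By (T4) and~\eqref{eq:grid}, $y\sim_3x_{dw}$. Apply~\eqref{eq:robust} first to $t$ at $x_w$ and then to $t'$ at $y$:
\[
  V_{t'}h_{t,d}V_t(x_w)\ \ge\ V_{t'}(y)\ >\ U_{t'}(y)=U_{t'}h_{t,d}U_t(x_w).
\]
This would contradict (T5) if $(t,t')\notin E_d$. Hence $\tau$ is a tiling.

\emph{Recurrence.} Let the orbit of $o$ be cofinal, and suppose that $\tau(i,0)\ne1$ for all $i\ge n$. For these $i$, tile $1$ is inactive at $x_{i,0}$, so $p_1(x_{i,0})\le c^8(x_{i,0})$. Put $y_i=gc^8(x_{i,0})$. Rule (T6), evaluated at $e^i(o)$, gives
\[
  y_{i+1}<cgp_1(x_{i,0})\le c(y_i)\qquad(i\ge n).
\]
Choose $m$ with $y_n\le c^m(o)$. Then $y_{n+m}\le c^{2m}(o)$. On the other hand, (T1) gives
\[
  y_{n+m}\ge x_{n+m,0}\ge c^{2(n+m+1)}(o)>c^{2m}(o).
\]
This contradiction shows that $\tau$ is recurrent.
\end{proof}

\subsection{From tilings to measures}

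\begin{proposition}[Realization]\label{prop:realize}
\leavevmode
\begin{enumerate}
\item If $\T$ has a tiling, then a weak measure on $\omega^2$ orients $S(\T)$.
\item Suppose that $\T$ has a recurrent tiling. For every countable $\omega^\gamma$ with $\gamma\ge1$ and every scale on it, there is a measure in which $S(\T)$ holds by levels and $c$ is the lift of $\ell(x)+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\tau$ be a tiling. Order the cells $(i,j)$ first by $i+j$ and then by $j$. This order has type $\omega$, and $a$ and $b$ are strictly increasing on it. The map $e(i,j)=(i+j+1,0)$ is weakly increasing. All three maps send every cell to a later cell, and $ab=ba$ and $ae=ee$.

Put $L=8K+1$, and let $W$ be the set of pairs $(w,r)$, where $w$ is a cell and $r$ is an integer with $-L\le r\le L$. Ordered lexicographically, $W$ has type $\omega$. Let $c$ be its successor function, and define
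\begin{gather*}
  z(w,r)=(zw,0)\qquad(z\in\{a,b,e\}),\\
  p_t(w,r)=\begin{cases}(w,L)&\text{if }\tau(w)=t,\ 0\le r<L,\\ c(w,r)&\text{otherwise,}\end{cases}
  \qquad
  h_{t,d}(w,r)=\begin{cases}(dw,0)&\text{if }r\ge8t-3,\\ (dw,-L)&\text{otherwise.}\end{cases}
\end{gather*}
Each of these functions is weakly increasing and strictly exceeds its argument. We check (T1) to (T5).

For (T1), the first rule is clear, and $(ew,0)$ lies more than $L$ steps above $(w,r)$. For (T2) and (T4), the two sides of each $\approx$ are equal functions, and $bccz=bz$. For (T3), start at $(w,0)$ and put $t=\tau(w)$. The letters $p_1,\dots,p_{t-1}$ lead to $(w,t-1)$, and $p_t$ leads to $(w,L)>(w,8K)$. The remaining letters only increase the value.

For (T5), start at $(w,0)$. The left side is $(dw,8t'-3)$. There are two cases.
\begin{itemize}
\item If $\tau(w)=t$, then $V_t(w,0)=(w,L)$, which $h_{t,d}$ sends to $(dw,0)$. Since $(t,t')\notin E_d$, we have $\tau(dw)\ne t'$. The right side is therefore $(dw,8t'-4)$.
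\item If $\tau(w)\ne t$, then $V_t(w,0)=(w,8t-4)$, which $h_{t,d}$ sends to $(dw,-L)$. Since $8t'-5-L<0$, the right side is $(dw,8t'-4-L)$.
\end{itemize}
In both cases the right side is smaller. It remains to interpret $g$. Rule (T6) holds as soon as $gp_1e=gc^8ee$.

For (i), take $\omega$ consecutive copies of $W$. Let the letters defined so far act within each copy, and let $g$ send each copy to the first point of the next. The required equation holds.

For (ii), let $\tau$ be recurrent. Call $((i,0),L)$ a \emph{cut} if $\tau(i,0)=1$. The cuts are cofinal in $W$. Let $g(y)$ be the least cut strictly above $y$, so that $g$ is weakly increasing and $g(y)>y$. Every value of $e$ has the form $y=((i,0),0)$. Consider the half-open interval
\[
  \bigl(\,p_1(y),\ c^8e(y)\,\bigr],\qquad\text{where } c^8e(y)=((i+1,0),8).
\]
If cell $(i,0)$ has a cut, that cut is the excluded endpoint $p_1(y)$. The cells strictly between $(i,0)$ and $(i+1,0)$ lie outside the first row and have no cut. A cut in cell $(i+1,0)$ lies above the interval, because $8<L$. Thus the interval contains no cut, and $gp_1(y)=gc^8e(y)$.

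Identify $W$ with $\N$. For every letter $f$, the function $x\mapsto f_W(\ell(x))$ is admissible; interpret $f$ by its lift. By Lemma~\ref{lem:level}, $\ell(u(x))=u_W(\ell(x))$ for every word $u$. Hence every rule holds by levels.
\end{proof}

\subsection{The complexity of \texorpdfstring{$\omega$}{omega}-termination}

\begin{theorem}[Tiling criterion]\label{thm:criterion}
The string system $S(\T)$ is totally terminating if and only if $\T$ has a tiling. It is $\omega$-terminating if and only if $\T$ has a recurrent tiling. Both equivalences also hold for the single term rule $\langle S(\T)\rangle$.
\end{theorem}
\begin{proof}
On $\N$ every orbit of $c$ is cofinal, because $c(x)>x$. Proposition~\ref{prop:extract} therefore gives both forward implications. Proposition~\ref{prop:realize}(i) with Lemma~\ref{lem:exp} gives the first converse, and Proposition~\ref{prop:realize}(ii) with $\gamma=1$ gives the second. Lemma~\ref{lem:one} transfers each step to the single rule.
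\end{proof}

\begin{theorem}[Complexity of direct orientation]\label{thm:main}
$\omega$-termination is $\Sigma^1_1$-complete for finite string rewriting systems and for single term rewrite rules. In both cases there is a reduction all of whose instances are totally terminating.
\end{theorem}
\begin{proof}
The property asserts the existence of finitely many functions on $\N$ that satisfy an arithmetical condition, so it is $\Sigma^1_1$. Hardness follows from Theorem~\ref{thm:criterion} and (B1). For the last statement, first add to $\T$ a tile that may be adjacent to itself, and to no other tile, in both directions. A tiling now exists. A tiling that uses the new tile uses no other tile, so the recurrent tilings are unchanged.
\end{proof}

\begin{corollary}[No complete family of barriers]\label{cor:barriers}
Let $\mathcal B$ be a $\Sigma^1_1$ set of finite systems, none of which is $\omega$-terminating. Then some totally terminating string system lies outside $\mathcal B$ and is not $\omega$-terminating. The same holds for some single term rule.
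\end{corollary}
\begin{proof}
Otherwise the preimage of $\mathcal B$ under the reduction of Theorem~\ref{thm:main} is exactly the set of tile systems without a recurrent tiling. That set would be $\Sigma^1_1$, contrary to (B1) and (B2).
\end{proof}

The corollary applies to every sound arithmetical test for non-orientability. It also applies to the set of barriers provable in any sound recursively axiomatized theory.

Say that a measure on $\N$ is \emph{bounded by} $B:\N\to\N$ if $f(x_1,\dots,x_k)\le B(x_1+\dots+x_k)$ for all symbols and arguments.

\begin{corollary}[Measures without a hyperarithmetical bound]\label{cor:growth}
There is an $\omega$-terminating finite string system none of whose orienting measures on $\N$ is bounded by a hyperarithmetical function. The same holds for some single term rule.
\end{corollary}
\begin{proof}
By (B2), the systems with a hyperarithmetical orienting measure on $\N$ form a $\Pi^1_1$ set. By Theorem~\ref{thm:main} and (B2), each of the two classes contains an $\omega$-terminating system $R$ outside this set.

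Suppose that an orienting measure for $R$ is bounded by a hyperarithmetical $B$. Enumerate the entries of the function tables. A failure of monotonicity or orientation is witnessed by finitely many entries. The initial segments of tables that respect $B$ and exhibit no failure therefore form an infinite, finitely branching tree, and its paths are orienting measures. This tree is computable from $B$, so its leftmost path is arithmetical in $B$. That path is hyperarithmetical, contrary to the choice of $R$.
\end{proof}

The derivation height of a finite terminating system is computable. For the systems of the corollary, the growth of the measures is thus far beyond the growth of the derivations they bound.

\section{A representation theorem for orientation}
\label{sec:rep}

With symbols of higher arity, rules can impose arbitrary effective conditions on the order of ground terms. A \emph{clause} is a disjunction $a_1>b_1\vee\dots\vee a_k>b_k$ of strict inequalities between terms. A measure \emph{satisfies} it if under every assignment $[a_i]>[b_i]$ for some $i$. The clause \emph{holds by levels} if under every assignment $\ell([a_i])>\ell([b_i])$ for some $i$.

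\begin{lemma}[A clause is a rule]\label{lem:clause}
Let $C$ be a nonempty clause as above in which every variable occurs in some $a_i$. With a new $2k$-ary symbol $\sy{cl}$, form the rule
\[
  \sy{cl}(a_1,\dots,a_k,a_1,\dots,a_k)\to\sy{cl}(a_1,\dots,a_k,b_1,\dots,b_k).
\]
Every measure that orients this rule satisfies $C$. Every measure in which $C$ holds by levels expands to one in which the rule holds by levels.
\end{lemma}
\begin{proof}
If $[a_i]\le[b_i]$ for all $i$ under some assignment, then monotonicity prevents orientation. This proves the first claim.

For the second, choose a strictly increasing $G:\N\to\N$ with $G(n)>n$ and with the following property: whenever all variables have level at most $n$, each of the terms $a_i,b_i$ has level below $G(n)-1$. Such a $G$ exists, since each term is then bounded by its value under the constant assignment $\lambda_{n+1}$. For $k$-tuples $\vec y,\vec z$ put
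\[
  \mu(\vec y,\vec z)=\sum_i\min\{\ell(y_i),\ell(z_i)\},\qquad
  m(\vec y,\vec z)=1+\max_i\max\{\ell(y_i),\ell(z_i)\}.
\]
The iterate $F=G^{\mu}(m)$ is weakly increasing in $\mu$ and $m$ and is at least $m$. Hence it is admissible. Interpret $\sy{cl}$ by its lift.

Fix an assignment, and let $\mu_l,m_l$ and $\mu_r,m_r$ be the values on the two sides of the rule. Since $C$ holds by levels, $\mu_l\ge\mu_r+1$. Every variable occurs in some $a_i$ and so has level below $m_l$. Hence $m_r<G(m_l)$, and
\[
  G^{\mu_l}(m_l)\ge G^{\mu_r}(G(m_l))>G^{\mu_r}(m_r).\qedhere
\]
\end{proof}

\begin{theorem}[Representation]\label{thm:rep}
Let $\Sigma$ be a finite signature with a constant, and let $E$ be an r.e.\ set of ground clauses over $\Sigma$. From an index of $E$ one can compute a finite non-duplicating system $R_E$ over an extension of $\Sigma$ with the following properties.
\begin{enumerate}
\item Every measure, on any ordinal, that orients $R_E$ satisfies $E$.
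\item Let $\alpha=\omega^\gamma$ be countable with $\gamma\ge1$, and fix a scale on it. Every $\Sigma$-measure on $\alpha$ that satisfies $E$ expands to a measure on $\alpha$ in which $R_E$ holds by levels.
\end{enumerate}
Hence a $\Sigma$-measure on such an $\alpha$ satisfies $E$ if and only if it expands to a measure orienting the single rule $\langle R_E\rangle$.
\end{theorem}
\begin{proof}
Fix computable enumerations $u_0,u_1,\dots$ of the ground terms and $C_0,C_1,\dots$ of the ground clauses, regarded as lists. The following relations are r.e.:
\begin{itemize}
\item $\sy{App}_f(n_1,\dots,n_k,n)$, for $f\in\Sigma$, says that $u_n=f(u_{n_1},\dots,u_{n_k})$;
\item $\sy{Nil}(i)$ says that $C_i$ is empty, and $\sy{Ax}(i)$ says that $C_i\in E$;
\item $\sy{Cons}(n,m,i,j)$ says that $C_j$ is $u_n>u_m$ followed by $C_i$.
\end{itemize}
Take Horn clauses for them by (B5), and take two further relation symbols $\sy{Gt}$ and $\sy{Sat}$.

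Extend $\Sigma$ by a constant $\sy{zero}$, unary symbols $\sy{succ},\sy{lo},\sy{hi}$, and a binary symbol $\sy{at}$. For each relation symbol $P$ add two function symbols $P^+,P^-$ of the same arity. Read the literal $P(\vec t\,)$ as the inequality $P^+(\vec t\,)>P^-(\vec t\,)$, and read $\neg P(\vec t\,)$ as $P^-(\vec t\,)>P^+(\vec t\,)$. Under this reading, let $\mathcal C$ consist of the Horn clauses and the clauses
\begin{gather}
  \neg\sy{Ax}(i)\vee\sy{Sat}(i),\qquad \neg\sy{Nil}(i)\vee\neg\sy{Sat}(i), \tag{C1}\\
  \neg\sy{Cons}(n,m,i,j)\vee\neg\sy{Sat}(j)\vee\sy{Gt}(n,m)\vee\sy{Sat}(i), \tag{C2}\\
  \neg\sy{App}_f(\vec n,n)\vee\bigvee_{r=1}^k\bigl(\sy{lo}(n_r)>\sy{at}(n_r,x_r)\bigr)\vee\sy{at}(n,f(\vec x))>\sy{lo}(n), \tag{C3}\\
  \neg\sy{App}_f(\vec n,n)\vee\bigvee_{r=1}^k\bigl(\sy{at}(n_r,x_r)>\sy{hi}(n_r)\bigr)\vee\sy{hi}(n)>\sy{at}(n,f(\vec x)), \tag{C4}\\
  \neg\sy{Gt}(n,m)\vee\sy{lo}(n)>\sy{at}(n,x)\vee\sy{at}(m,x)>\sy{hi}(m). \tag{C5}
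\end{gather}
Here $i,j,m,n,n_r,x,x_r$ are variables. In each clause, every variable occurs as often on the left sides of the inequalities as on the right sides. Let $R_E$ consist of the rules given by Lemma~\ref{lem:clause}, with a separate symbol $\sy{cl}$ for each clause of $\mathcal C$. These rules are non-duplicating.

\emph{Proof of (i).} An orienting measure satisfies $\mathcal C$. Write $\bar n$ for $\sy{succ}^n(\sy{zero})$. Let $P$ hold of a tuple of numbers if $P^+$ exceeds $P^-$ at the corresponding numerals. Whenever the inequality for a literal is true at numerals, the literal is true in this structure on $\N$. So the structure satisfies the Horn clauses, (C1), and (C2). In particular, its relations $\sy{App}_f,\sy{Nil},\sy{Ax},\sy{Cons}$ contain the intended ones.

Induction on the term $u_n$, using (C3) and (C4) with $x_r=[u_{n_r}]$, gives
\[
  [\sy{lo}(\bar n)]<[\sy{at}(\bar n,u_n)]<[\sy{hi}(\bar n)].
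\]
If $\sy{Gt}(n,m)$ holds and $[u_n]\le[u_m]$, then all three disjuncts of (C5) fail at $x=[u_n]$. Thus $\sy{Gt}(n,m)$ implies $[u_n]>[u_m]$. Induction on the length of $C_j$, using (C1) and (C2), now shows that $\sy{Sat}(j)$ implies that $C_j$ is true. By (C1), every clause of $E$ is true.

\emph{Proof of (ii).} Put $v_n=[u_n]$. Give the Horn relations their least interpretation. Let $\sy{Gt}(n,m)$ mean $v_n>v_m$, and let $\sy{Sat}(i)$ mean that $C_i$ is true. The Horn clauses, (C1), and (C2) then hold on $\N$.

Interpret $\sy{zero}$ by $0$ and $\sy{succ}$ by the lift of $\ell(x)+1$. Interpret $P^-$ by the lift of $2\sum_r\ell(x_r)+2$. Interpret $P^+$ by the lift of $2\sum_r\ell(x_r)+\varepsilon$, where $\varepsilon=3$ if $P$ holds of the levels of the arguments and $\varepsilon=1$ otherwise. This function is admissible, because raising a level adds at least $2$ to the first summand and lowers $\varepsilon$ by at most $2$. The inequality for a literal is strict on levels exactly when the literal is true of the levels of its arguments. So the Horn clauses, (C1), and (C2) hold by levels.

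Put $M_n=\max_{j\le n}\ell(v_j)$. Let $\chi_n(x)$ be $1$, $3$, or $5$ according as $x<v_n$, $x=v_n$, or $x>v_n$. With $n=\ell(y)$, interpret the three remaining symbols by the lifts of
\begin{gather*}
  F_{\sy{lo}}(y)=5n+M_n+2,\qquad F_{\sy{hi}}(y)=5n+M_n+4,\\
  F_{\sy{at}}(y,x)=5n+\max\{M_n,\ell(x)\}+\chi_n(x).
\end{gather*}
These are admissible, because raising $n$ adds at least $5$ and lowers $\chi_n(x)$ by at most $4$. If $x\le v_n$, then $\ell(x)\le M_n$. Hence $F_{\sy{at}}(y,x)$ is below $F_{\sy{lo}}(y)$ when $x<v_n$, strictly between $F_{\sy{lo}}(y)$ and $F_{\sy{hi}}(y)$ when $x=v_n$, and above $F_{\sy{hi}}(y)$ when $x>v_n$.

On levels, (C3) therefore says: if $u_n=f(u_{n_1},\dots,u_{n_k})$ and all $x_r\ge v_{n_r}$, then $f(\vec x)\ge v_n$. Clause (C4) says the same with $\le$. Both follow from monotonicity. Clause (C5) says that if $v_n>v_m$, then every $x$ satisfies $x<v_n$ or $x>v_m$. Thus all of $\mathcal C$ holds by levels, and Lemma~\ref{lem:clause} proves (ii). The last statement follows from Lemma~\ref{lem:one}.
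\end{proof}

A \emph{total reduction order} is a well-order $\succ$ of the ground $\Sigma$-terms in which every symbol is strictly increasing in each argument. A measure \emph{induces} it if $s\succ t$ is equivalent to $[s]>[t]$.

\begin{corollary}[The possible boundaries of one rule]\label{cor:boundaries}
Let $\Sigma$ be finite with a constant. For a set $\mathcal O$ of total reduction orders over $\Sigma$, the following are equivalent.
\begin{enumerate}
\item For some rule $\rho$ over a finite extension of $\Sigma$, the set $\mathcal O$ consists of the total reduction orders induced by measures that orient $\rho$.
\item For some r.e.\ set $E$ of ground clauses, the set $\mathcal O$ consists of the total reduction orders that satisfy $E$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (ii) and take $\rho=\langle R_E\rangle$. Every induced order satisfies $E$. Conversely, let ${\succ}\in\mathcal O$ have type $\beta$. Order the pairs $(m,t)$ of a number and a ground term lexicographically, and put
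\[
  f((m_1,t_1),\dots,(m_k,t_k))=(m_1+\dots+m_k,\ f(t_1,\dots,t_k)).
\]
This measure induces $\succ$. Its carrier $\beta\cdot\omega$ is a countably infinite power of $\omega$, so Theorem~\ref{thm:rep} expands it to orient $\rho$.

Assume (i). Extend $\sy{Th}(\rho)$ by $s\ne t$ for all distinct ground $\Sigma$-terms, and let $E$ be the set of ground $\Sigma$-clauses provable in this theory. Every member of $\mathcal O$ satisfies $E$. Let $\succ$ satisfy $E$. The theory is consistent with $\{s>t:s\succ t\}$, since otherwise it would prove a clause $\bigvee_i t_i>s_i$ with all $s_i\succ t_i$. In a model of the resulting theory, the values of ground terms form a well-ordered submodel, as in Proposition~\ref{prop:total}. It orients $\rho$ and induces $\succ$.
\end{proof}

\section{Transport: ordinal carriers}
\label{sec:transport}

Proposition~\ref{prop:extract} needs only one cofinal orbit of $c$. To move the main theorem from $\omega$ to $\omega^\gamma$, we add rules that can be oriented on $\omega^\gamma$ and force an orbit of $c$ to span an interval of that length.

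\subsection{String systems}

For a letter $u$ in a measure, put
\[
  O_u(x)=\{y:x\le y<u^n(x)\text{ for some }n\},
\]
and let $D_u(x)$ be the order type of this interval. The system $B_k$ has letters $f,f_0,\dots,f_k$ and rules
\[
  ff_0\to f_0ff,\qquad ff_{i+1}\to f_{i+1}f_i\quad(i<k),\qquad f_i\to f\quad(i\le k).
\]
It continues the pattern of the examples of Ferreira and Zantema for $\omega^2$ and $\omega^\omega$~\cite{FZ96}.

\begin{lemma}[Multiplying an interval]\label{lem:block}
\leavevmode
\begin{enumerate}
\item Every measure orienting $B_k$ satisfies $D_{f_k}(x)\ge D_f(x)\cdot\omega^{\omega^k}$ for all $x$.
\item Let $F$ be strictly increasing on a nonempty well-order $X$, with $F(x)>x$ for all $x$. For a well-order $I$ of type $\omega^{\omega^k}$, the lexicographic product $I\times X$ has a measure that orients $B_k$ and satisfies $f(i,x)>(i,F(x))$.
\end{enumerate}
\end{lemma}
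\begin{proof}
Both parts are proved by induction on $k$.

For (i), the first rule gives $f^nf_0(x)>f_0f^{2n}(x)$ for $n\ge1$. If $f_0(x)\le f^n(x)$, then $f_0f^{2n}(x)\ge f^{2n}(x)\ge f^nf_0(x)$, a contradiction. Hence $O_f(x)\subseteq[x,f_0(x))$. The map $f_0^n$ embeds this interval in $[f_0^n(x),f_0^{n+1}(x))$, so $D_{f_0}(x)\ge D_f(x)\cdot\omega$.

For the step, the rules give $f^nf_{k+1}(x)\ge f_{k+1}f_k^n(x)$. So $f_{k+1}$ embeds $O_{f_k}(x)$ in $O_f(f_{k+1}(x))$. The induction hypothesis, applied $n$ times, gives
\[
  D_f(f_{k+1}^n(x))\ge D_f(x)\cdot\omega^{\omega^k\cdot n}.
\]
The rule $f_{k+1}\to f$ gives $O_f(f_{k+1}^n(x))\subseteq O_{f_{k+1}}(x)$. Take the supremum over $n$.

For (ii) with $k=0$, take $I=\N$ and put $f(i,x)=(i,F^{2\cdot3^i}(x))$ and $f_0(i,x)=(i+1,x)$. The first rule holds because $6\cdot3^i>4\cdot3^i$, and the other conditions are immediate.

For the step, let $Y_0=I\times X$ be the measure for $B_k$ obtained from $(X,F)$. Let $Y_{n+1}=I\times Y_n$ be the measure for $B_k$ obtained from $(Y_n,f_k)$. The ordered sum $Y_0+Y_1+\cdots$ equals $(I+I^2+\cdots)\times X$, and its first factor has type $\omega^{\omega^{k+1}}$. Let the letters of $B_k$ act within each summand, and send $y\in Y_n$ to $f_{k+1}(y)=(0,y)\in Y_{n+1}$. Then $f_{k+1}$ is strictly increasing and exceeds $f$. Moreover,
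\[
  ff_{k+1}(y)=f(0,y)>(0,f_k(y))=f_{k+1}f_k(y).
\]
Finally, $f(i,y)>(i,f_k(y))>(i,f(y))$ on $Y_{n+1}$. Induction on $n$ shows that $f$ exceeds $F$ on every copy of $X$.
\end{proof}

\begin{proposition}[Transport for strings]\label{prop:strings}
Fix $1\le\gamma<\omega^\omega$. From $\T$ one can compute a string system that has an orienting measure on $\omega^\gamma$ if $\T$ has a recurrent tiling, and otherwise has none on any ordinal below $\omega^{\gamma+1}$.
\end{proposition}
\begin{proof}
Write $\gamma=1+\omega^{k_1}+\dots+\omega^{k_m}$. Start with the rule $q_0q_0\to q_0$. It is oriented by the successor on $\omega$, and it forces $D_{q_0}(x)\ge\omega$. At stage $j=1,\dots,m$, add a fresh copy of $B_{k_j}$ and the rule $f\to q_{j-1}$, and let $q_j$ be the letter $f_{k_j}$ of this copy. Call the result $Q$, and put $q=q_m$.

By Lemma~\ref{lem:block}(i), every measure orienting $Q$ has $D_q(x)\ge\omega^\gamma$ for all $x$. By Lemma~\ref{lem:block}(ii), $Q$ has an orienting measure on $\omega^\gamma$: at each stage take $F=q_{j-1}$, and let the earlier letters act within each copy of $X$. The required system is $Q\cup\{cc\to q\}\cup S(\T)$.

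Suppose that $\T$ has a recurrent tiling. Choose a scale on $\omega^\gamma$ with $\lambda_{n+1}\ge q(\lambda_n)$, and apply Proposition~\ref{prop:realize}(ii). The connecting rule holds because $\ell(q(x))\le\ell(x)+1<\ell(cc(x))$.

Conversely, take an orienting measure in which no orbit of $c$ is cofinal. Choose $o_0<o_1<\cdots$ with $o_{n+1}$ above the orbit of $o_n$. Each interval $[o_n,o_{n+1})$ contains $O_q(o_n)$, so the carrier is at least $\omega^{\gamma+1}$. On a smaller carrier some orbit is therefore cofinal, and Proposition~\ref{prop:extract} gives a recurrent tiling.
\end{proof}

\subsection{Single term rules}

\begin{lemma}[Notations of exact length]\label{lem:notations}
For $1\le\gamma<\Lambda$ there are a finite signature with a binary symbol, a measure on $\omega^\gamma$, and a computable sequence of ground terms $w_0,w_1,\dots$ with two properties: the relation $[w_i]>[w_j]$ is decidable, and the set of values $[w_i]$ has order type $\omega^\gamma$.
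\end{lemma}
\begin{proof}
By (B4), take a signature $\Delta$ whose path order has type greater than $\gamma$, and identify its ground terms with their positions in this order. Enumerate these terms computably. Let $\gamma_n$ be the largest among $0$ and those of the first $n$ terms that lie below $\gamma$. The sequence is computable and weakly increasing, and every $\xi<\gamma$ is at most some $\gamma_n$.

Define a weak measure on $\gamma$ with a constant $0$, a unary symbol $\sy{next}$, and a symbol $f'$ for each $f\in\Delta$. Let $\sy{next}(y)$ be the least $\gamma_n$ above $y$, except that $\sy{next}(y)=y$ if $y+1=\gamma$. Put
\[
  f'(x_1,\dots,x_k,y)=\max\bigl\{x_1,\dots,x_k,\ y,\ \min\{f(x_1,\dots,x_k),\sy{next}(y)\}\bigr\}.
\]
These operations are computable, weakly increasing, and at least as large as their arguments.

Every $\xi<\gamma$ is the value of a ground term, by induction on $\xi$. Each $\gamma_n$ is obtained from $0$ by iterating $\sy{next}$. For any other $\xi=f(\xi_1,\dots,\xi_k)$, let $y$ be the largest $\gamma_n$ below $\xi$. Then $y<\xi<\sy{next}(y)$ and all $\xi_i<\xi$, so $f'(\xi_1,\dots,\xi_k,y)=\xi$. A term $t_\xi$ with value $\xi$ can thus be found by search.

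Apply Lemma~\ref{lem:exp} and add a binary symbol for $\oplus$. In the resulting measure on $\omega^\gamma$, the term $t_\xi$ has a nonzero value of degree $\xi$. Let the $w_i$ enumerate the sums
\[
  t_{\xi_1}\oplus\dots\oplus t_{\xi_k},\qquad k\ge1,\quad\gamma>\xi_1\ge\dots\ge\xi_k.
\]
To compare two such sums, cancel their common initial summands and compare the leading degrees of what remains. The sums are therefore ordered like the Cantor normal forms $\omega^{\xi_1}+\dots+\omega^{\xi_k}$. This order is decidable and has type $\omega^\gamma$.
\end{proof}

\begin{proposition}[Transport for single rules]\label{prop:terms}
Fix $1\le\gamma<\Lambda$. From $\T$ one can compute a term rule that has an orienting measure on $\omega^\gamma$ if $\T$ has a recurrent tiling, and otherwise has none on any ordinal below $\omega^{\gamma+1}$.
\end{proposition}
\begin{proof}
Add the letter $c$ to the signature of Lemma~\ref{lem:notations}, and let $E$ be the r.e.\ set
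\[
  \{w_i>w_j:[w_i]>[w_j]\}\ \cup\ \{c^{j+1}(w_0)>w_j:j\in\N\}.
\]
The rule is $\langle R_E\cup S(\T)\rangle$, where the two systems share only $c$.

Suppose that $\T$ has a recurrent tiling. Start from the measure of Lemma~\ref{lem:notations}. Choose a scale with $\lambda_{j+1}>[w_j]$, and let $c$ be the lift of $\ell(x)+1$. This measure satisfies $E$. Theorem~\ref{thm:rep}(ii) and Proposition~\ref{prop:realize}(ii) expand it so that both systems hold by levels. Lemma~\ref{lem:one}(ii) then orients the rule.

Conversely, let a measure on $\beta<\omega^{\gamma+1}$ orient the rule. It satisfies $E$, so the values of the $w_j$ include a set of order type $\omega^\gamma$. Thus $\beta\ge\omega^\gamma$. Since the signature has a binary symbol, $\beta$ is closed under addition, and hence $\beta=\omega^\gamma$. The values of the $w_j$ are then cofinal in $\beta$. By the second part of $E$, so is the orbit of $[w_0]$ under $c$. Proposition~\ref{prop:extract} gives a recurrent tiling.
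\end{proof}

\subsection{The classification}

\begin{theorem}[Dichotomy for ordinal bounds]\label{thm:dichotomy}
Fix an infinite ordinal $\alpha$, and consider the problem whether the input has an orienting measure on some ordinal at most $\alpha$.
\begin{enumerate}
\item For finite string systems, the problem is $\Sigma^1_1$-complete if $\alpha<\omega^{\omega^\omega}$, and $\Pi^0_1$-complete otherwise.
\item For finite term systems, and also for single term rules, the problem is $\Sigma^1_1$-complete if $\alpha<\Lambda$, and $\Pi^0_1$-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\alpha$ is below the threshold. By (B4) it has a computable presentation. The problem asks for a nonempty subset of this presentation and functions on it that satisfy an arithmetical condition, so it is $\Sigma^1_1$. For hardness, choose $\gamma$ with $\omega^\gamma\le\alpha<\omega^{\gamma+1}$, and apply Proposition~\ref{prop:strings} or~\ref{prop:terms} together with (B1).

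At or above the threshold, Proposition~\ref{prop:total} identifies the problem with total termination and with the consistency of $\sy{Th}(R)$. It is therefore $\Pi^0_1$. Hardness follows from the first equivalence of Theorem~\ref{thm:criterion} and (B1).
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Fixed rules and fixed shapes.}
Rahnama~\cite{Rahnama} fixes a rule and studies families of measures. Our measures are the interpretations that satisfy his strict context laws on a well-ordered carrier. The undecidability results of~\cite{MMT24} vary the rule and restrict the shape of the functions. Existence of a polynomial interpretation over $\N$ is arithmetical, because the interpretation is a finite object. Theorem~\ref{thm:main} concerns the method with no restriction on shape. It does not address the residual polynomial positivity problem in~\cite{Rahnama}.

\paragraph{Total termination.}
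Ferreira and Zantema~\cite{FZ96} began the study of the possible carriers. Endrullis, Ferreira, and van Raamsdonk~\cite{EFR26} recently proved total termination modular for countable systems, by moving two measures to a common larger carrier. Theorem~\ref{thm:rep} keeps the carrier fixed. The first half of Lemma~\ref{lem:clause}, that a common root symbol forces a disjunction of inequalities, is a familiar device~\cite{Zantema95,EFR26}. The second half supplies the converse needed here.

\paragraph{Growth.}
Lepper~\cite{Lepper01} shows that totally terminating systems have derivation lengths cofinal in the Hardy hierarchy below $\Lambda$. These lengths are computable. Corollary~\ref{cor:growth} concerns the functions of the measure, which may have no computable bound.

\paragraph{Logic.}
Analytical completeness occurs in rewriting for dependency pair problems, whose finiteness without a minimality condition is $\Pi^1_1$-complete~\cite{EGZ09}. There the function quantifier ranges over infinite derivations; here it ranges over termination proofs. Recurrent tilings are Harel's tool for such lower bounds~\cite{Harel85}. Theorem~\ref{thm:rep} is analogous to Higman's embedding theorem~\cite{Higman61}, and its truth predicate follows the idea of finite axiomatization with additional predicates~\cite{CraigVaught58}.

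\section{Conclusion}
\label{sec:conclusion}

We asked whether direct orientability has a general criterion. For strictly monotone measures on $\N$, no arithmetical criterion exists: the property is $\Sigma^1_1$-complete for finite string systems and for single term rules. The tiling criterion locates the source of this complexity. Monotonicity on a well-order enforces the local tiling conditions, and the bound on the carrier enforces recurrence. An infinite bound has this effect exactly when it lies below $\omega^{\omega^\omega}$ for strings, or below the small Veblen ordinal for terms.

Our string systems have unboundedly many letters and rules, and our single term rules are nonlinear and have symbols of unbounded arity. The proofs leave open the complexity of $\omega$-termination for one string rule and for string systems over two letters.

\begin{thebibliography}{99}\small

\bibitem{BaaderNipkow98} F. Baader and T. Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.

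\bibitem{Berger66} R. Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.

\bibitem{CraigVaught58} W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. \emph{J. Symbolic Logic} 23, 1958.

\bibitem{Dauchet92} M. Dauchet. Simulation of Turing machines by a regular rewrite rule. \emph{Theoretical Computer Science} 103:409--420, 1992.

\bibitem{JP77} D. H. J. de Jongh and R. Parikh. Well-partial orderings and hierarchies. \emph{Indagationes Mathematicae} 39, 1977.

\bibitem{Dershowitz82} N. Dershowitz. Orderings for term-rewriting systems. \emph{Theoretical Computer Science} 17, 1982.

\bibitem{DO88} N. Dershowitz and M. Okada. Proof-theoretic techniques for term rewriting theory. In \emph{Proc.\ LICS}, 1988.

\bibitem{EFR26} J. Endrullis, M. C. F. Ferreira, and F. van Raamsdonk. On the modularity of total termination. arXiv:2612.24581, 2026.

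\bibitem{EGZ09} J. Endrullis, H. Geuvers, and H. Zantema. Degrees of undecidability in rewriting. arXiv:0902.4723, 2009.

\bibitem{FZ96} M. C. F. Ferreira and H. Zantema. Total termination of term rewriting. \emph{Applicable Algebra in Engineering, Communication and Computing} 7:133--162, 1996.

\bibitem{Geser97} A. Geser. Omega-termination is undecidable for totally terminating term rewriting systems. \emph{J. Symbolic Computation} 23, 1997.

\bibitem{GMOZ02} A. Geser, A. Middeldorp, E. Ohlebusch, and H. Zantema. Relative undecidability in term rewriting, I: The termination hierarchy. \emph{Information and Computation} 178, 2002.

\bibitem{Harel85} D. Harel. Recurring dominoes: making the highly undecidable highly understandable. \emph{Annals of Discrete Mathematics} 24, 1985.

\bibitem{Higman61} G. Higman. Subgroups of finitely presented groups. \emph{Proc.\ Royal Society A} 262, 1961.

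\bibitem{Kruskal60} J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Trans.\ AMS} 95, 1960.

\bibitem{Lepper01} I. Lepper. \emph{Simplification Orders in Term Rewriting: Derivation Lengths, Order Types, and Computability}. Dissertation, Universit\"at M\"unster, 2001.

\bibitem{MannaNess70} Z. Manna and S. Ness. On the termination of Markov algorithms. In \emph{Proc.\ Third Hawaii International Conference on System Sciences}, 1970.

\bibitem{MMT24} F. Mitterwallner, A. Middeldorp, and R. Thiemann. Linear termination is undecidable. In \emph{Proc.\ LICS}, 2024.

\bibitem{Rahnama} M. Rahnama. The Orientation Boundary: a machine-checked structural theory of termination proofs for step-duplicating recursion. arXiv preprint, December 2025; version of March 2026.

\bibitem{RW93} M. Rathjen and A. Weiermann. Proof-theoretic investigations on Kruskal's theorem. \emph{Annals of Pure and Applied Logic} 60, 1993.

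\bibitem{Sacks90} G. E. Sacks. \emph{Higher Recursion Theory}. Springer, 1990.

\bibitem{Schmidt79} D. Schmidt. \emph{Well-Partial Orderings and Their Maximal Order Types}. Habilitationsschrift, Heidelberg, 1979.

\bibitem{SS82} J. \v{S}ebel\'{\i}k and P. \v{S}t\v{e}p\'anek. Horn clause programs for recursive functions. In \emph{Logic Programming}, Academic Press, 1982.

\bibitem{Zantema94} H. Zantema. Termination of term rewriting: interpretation and type elimination. \emph{J. Symbolic Computation} 17, 1994.

\bibitem{Zantema95} H. Zantema. Total termination of term rewriting is undecidable. \emph{J. Symbolic Computation} 20, 1995.

\bibitem{Zantema01} H. Zantema. The termination hierarchy for term rewriting. \emph{Applicable Algebra in Engineering, Communication and Computing} 12, 2001.

\end{thebibliography}
\end{document}
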